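\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\esur}{\varepsilon_{\mathrm{sur}}(y)}

\title{Cancelling the State: A Short Proof of the\\ FREESIA Wasserstein Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FREESIA is a data-assimilation method that samples a posterior by integrating a
flow whose velocity is estimated by importance sampling. Its main guarantee is a
one-step Wasserstein error bound. The original proof uses a velocity error
estimate that grows with the state, so it must also control the moments of the
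numerical trajectory, separately for bounded and for affine observations. We give
a short, self-contained proof of the full theorem that removes this layer. The
state enters the velocity samples through a shift common to all mixture
components, and this shift cancels from the error. The remaining terms are
dominated by functions of one standard Gaussian vector, so a single integral
bounds them at all states and times. A short additional argument improves the
sampling term from $N^{-\delta/(1+\delta)}$ to $N^{-\delta}$ for bounded
observations, and from $N^{-1/2}$ to $(NT)^{-1/2}$ for affine ones. Here $N$ is
the number of samples per step and $T$ is the number of Euler steps.
\end{abstract}

\section{Introduction}

In data assimilation, each new observation turns a forecast distribution into a
posterior \citep{law2015}. Training-free generative filters carry out this update
with a diffusion or a flow built from the forecast ensemble
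\citep{bao2024,transue2025}. The FREESIA method of \citet{ni2026} replaces the
forecast by a Gaussian mixture and connects a Gaussian source to the resulting
posterior by flow matching \citep{lipman2023,liu2023,albergo2023}. At each Euler
step it estimates the velocity by self-normalized importance sampling (SNIS).
Their main result, Theorem~3 of that paper, bounds the Wasserstein error of this
update.

Samplers with Monte Carlo velocities have been analyzed before.
\citet{ding2023} treat the F\"ollmer flow, and \citet{wang2026} obtain a sampling
error of order $1/N$ in total variation for the Schr\"odinger--F\"ollmer
diffusion. Both assume a Lipschitz density ratio that is bounded below, whereas
the FREESIA weights can have infinite variance. For a single SNIS estimate, error
bounds are given by \citet{agapiou2017} and, including the infinite-variance
case, by \citet{deligiannidis2024}. Their constants depend on the target and the
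proposal. Inside a flow, both of these change with time and with the random
numerical state, and this dependence is what has to be controlled.

The proof of \citet{ni2026}, the only earlier one known to us, bounds the
velocity error at a state $z$ by a multiple of $1+\|z\|$. It then bounds a moment
of the estimator itself and runs a moment recursion for the Euler iterates.
Affine observations require another pass through these steps, starting from
estimates of the Kalman gain.

We show that the factor $1+\|z\|$ can be dropped. For a Gaussian mixture with a
shared covariance, it is a familiar fact that the exact velocity is linear up to
a bounded term; see \citet{gao2024} for the regularity theory of such flows. We
use this decomposition for each velocity \emph{sample}. Normalized weights
reproduce the linear part exactly, so it contributes no error.

This note makes three contributions.
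\begin{itemize}
\item We prove a moment bound for the importance samples that is uniform in state
and time. One regression formula serves both observation regimes.
\item We deduce the full theorem of \citet{ni2026}, with no moment estimates for
the numerical trajectory and no analysis of the Kalman gain or the innovation
covariance.
\item We obtain faster sampling rates under the same hypotheses. This step is
separate from the short proof.
\end{itemize}

Sections~\ref{sec:problem} and~\ref{sec:flow} define the problem and the
algorithm. Section~\ref{sec:theory} states the results,
Section~\ref{sec:comparison} compares the two proofs, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} contains all proofs.

\section{Problem Formulation}
\label{sec:problem}

This section fixes the data of one assimilation cycle. Let $p^f$ be a forecast
law on $\mathbb R^d$, let $h:\mathbb R^d\to\mathbb R^m$ be a measurable
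observation map, and let $y$ be observed with Gaussian noise of covariance
$R\succ0$. Up to a constant factor, the likelihood is
\[
\ell(x)=\exp\bigl(-\tfrac12\|y-h(x)\|_{R^{-1}}^2\bigr),
\qquad \|r\|_{R^{-1}}:=\|R^{-1/2}r\|.
\]
The algorithm uses a source law $\mathcal N(0,\Sigma)$ and a forecast surrogate
\begin{equation}
\widetilde p^f=\sum_{j=1}^M\pi_j\,\mathcal N(\mu_j,\Gamma),
\qquad \Sigma\succ0,\quad\Gamma\succ0.
\label{eq:mixture}
\end{equation}
In FREESIA, a fixed ensemble $x_1^f,\dots,x_M^f$ with mean $\bar x^f$, a
covariance $\Sigma^f\succ0$ and a parameter $0\le\gamma<1$ give
\begin{equation}
\pi_j=1/M,\qquad \mu_j=(1-\gamma)\bar x^f+\gamma x_j^f,\qquad
\Sigma=\Sigma^f,\qquad \Gamma=(1-\gamma^2)\Sigma^f.
\label{eq:choice}
\end{equation}
We allow any parameters in Eq.~\ref{eq:mixture}, because this larger class is
preserved by conditioning on an affine observation. The true posterior, the
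surrogate posterior and their distance are
\[
p^a\propto\ell\,p^f,\qquad \widetilde p^a\propto\ell\,\widetilde p^f,\qquad
\esur:=W_1(\widetilde p^a,p^a).
\]

\section{The FREESIA Posterior Flow}
\label{sec:flow}

This section restates the update of \citet[Section~3]{ni2026} in terms of two
reweightings of one conditional law.

\subsection{Gaussian-Mixture Bridge and Exact Velocity}

Draw $J\sim\pi$ and $Z_1\mid J\sim\mathcal N(\mu_J,\Gamma)$, and let
$Y\mid(J,Z_1)\sim\mathcal N(h(Z_1),R)$. Draw $Z_0\sim\mathcal N(0,\Sigma)$
independently, and set
\[
Z_t=(1-t)Z_0+tZ_1,\qquad U=Z_1-Z_0.
\]
Fix $t\in[0,1)$ and $z\in\mathbb R^d$. The \emph{bridge} $\Pi$ is the law of
$(J,Z_1)$ given $Z_t=z$. Under it, $U=(Z_1-z)/(1-t)$. Conditioning also on $Y=y$
gives the target $P$ and the exact velocity:
\begin{equation}
dP=\frac{\ell(Z_1)\,d\Pi}{\E_\Pi\,\ell(Z_1)},\qquad v_t(z)=\E_P\,U.
\label{eq:target}
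\end{equation}
The exact flow $(X_t)_{0\le t\le1}$ solves $\dot X_t=v_t(X_t)$ with
$X_0\sim\mathcal N(0,\Sigma)$.

\subsection{Linearized Proposal and Finite-Sample Update}

Let $H(x)$ be the measurable choice of $m\times d$ matrix used to linearize $h$
at $x$. It equals $Dh(x)$ where this derivative exists. With
$\bar z_j=\E[Z_1\mid Z_t=z,J=j]$, the linearized likelihood, the proposal and the
importance weight are
\begin{equation}
\begin{gathered}
\lambda=\exp\bigl(-\tfrac12\|y-h(\bar z_J)-H(\bar z_J)(Z_1-\bar z_J)\|_{R^{-1}}^2\bigr),\\
dQ=\frac{\lambda\,d\Pi}{\E_\Pi\,\lambda},\qquad g=\frac{\ell(Z_1)}{\lambda}.
\end{gathered}
\label{eq:proposal}
\end{equation}
Thus $dP\propto g\,dQ$. From $N$ independent draws from $Q$, with values
$(g_s,U_s)$, the algorithm forms
\begin{equation}
\widehat v_t(z)=\frac{\sum_{s=1}^Ng_sU_s}{\sum_{s=1}^Ng_s}.
\label{eq:estimator}
\end{equation}
With $\Delta t=1/T$ and $t_n=n/T$, a particle starts at $\widehat X_0=X_0$ and
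moves by
\begin{equation}
\widehat X_{n+1}=\widehat X_n+\Delta t\,\widehat v_{t_n}(\widehat X_n),
\qquad 0\le n<T,
\label{eq:euler}
\end{equation}
using new draws at every step. We write $\widehat p^a_{N,T}$ for the law of
$\widehat X_T$. Our $N$ is the $N_{\mathrm{IS}}$ of \citet{ni2026}.

\section{Theoretical Analysis}
\label{sec:theory}

This section states the error bound and its refinement. As in
\citet[Theorem~3 and Appendix~A.6]{ni2026}, we assume that the exact flow
satisfies
\begin{equation}
\begin{gathered}
\|v_t(z)-v_t(z')\|\le L\|z-z'\|,\qquad \E\|\rho_n\|\le C_E(\Delta t)^2,\\
\text{where}\quad\rho_n:=X_{t_{n+1}}-X_{t_n}-\Delta t\,v_{t_n}(X_{t_n}),
\end{gathered}
\label{eq:regularity}
\end{equation}
uniformly in $t,z,z',n$ and $T$. The \emph{bounded regime} is the case
\begin{equation}
B_y:=\sup_x\|y-h(x)\|_{R^{-1}}<\infty,\qquad
\kappa:=\sup_x\bigl\|R^{-1/2}H(x)\Gamma^{1/2}\bigr\|_{\mathrm{op}}^2<\infty.
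\label{eq:bounded}
\end{equation}
For the parameters in Eq.~\ref{eq:choice}, this is their constant
\[
\kappa=(1-\gamma^2)\sup_x\lambda_{\max}\bigl((\Sigma^f)^{1/2}H(x)^\top
R^{-1}H(x)(\Sigma^f)^{1/2}\bigr).
\]
The \emph{affine regime} is the case $h(x)=Ax+b$, with no restriction on $A$ or
$b$.

\begin{theorem}[Ni et al., 2026, Theorem 3]
\label{thm:main}
Assume Eq.~\ref{eq:regularity}. In the bounded regime, for every $0<\delta\le1$
with $\delta\kappa<1$,
\[
W_1(\widehat p^a_{N,T},p^a)\le C_\delta N^{-\delta/(1+\delta)}+C_2T^{-1}+\esur.
\]
In the affine regime,
\[
W_1(\widehat p^a_{N,T},p^a)\le C_1N^{-1/2}+C_2T^{-1}+\esur.
\]
None of the constants depends on $N$ or $T$.
\end{theorem}

Appendices~\ref{app:moment}--\ref{app:main} give the proof. It adds up the norms
of the sampling errors made at the $T$ steps. The centered parts of these errors
are orthogonal, and using this gives a stronger result.

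\begin{theorem}
\label{thm:sharp}
Under the same hypotheses and for the same range of $\delta$,
\[
W_1(\widehat p^a_{N,T},p^a)\le
\begin{cases}
C'_\delta N^{-\delta}+C'_2T^{-1}+\esur,&\text{bounded regime},\\[2pt]
C'_1(NT)^{-1/2}+C_2T^{-1}+\esur,&\text{affine regime},
\end{cases}
\]
with constants that do not depend on $N$ or $T$.
\end{theorem}

Appendix~\ref{app:sharp} gives the proof.

\begin{corollary}
Assume Eq.~\ref{eq:regularity}. In the bounded regime with $\kappa<1$, the choice
$\delta=1$ gives $W_1(\widehat p^a_{N,T},\widetilde p^a)=O(N^{-1}+T^{-1})$. In the
affine regime, this distance tends to zero as $T\to\infty$, even for $N=1$.
\end{corollary}

\section{Comparison with the Original Proof}
\label{sec:comparison}

\paragraph{Steps removed.}
Table~\ref{tab:comparison} lists the steps of the original proof of
Theorem~\ref{thm:main} and their replacements. It leaves out the material in
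Appendix~A.5 of \citet{ni2026} that their theorem does not need, such as
pointwise consistency and the limit of the weights as $t\to1$.

\begin{table}[ht]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\begin{tabular}{p{0.21\linewidth}p{0.42\linewidth}p{0.28\linewidth}}
\toprule
Task & \citet{ni2026}, Appendices A.2, A.5, A.6 & This note\\
\midrule
Factor $1/(1-t)$ & Explicit bridge mean and covariance, then bounds on their
rescalings & Continuity on $[0,1]$\\[3pt]
Proposal normalizer & Bounds on the determinant and inverse of the innovation
covariance & The pointwise bound in Eq.~\ref{eq:envelope}\\[3pt]
Weight moment & Completing the square in a matrix Gaussian integral & The same
pointwise bound\\[3pt]
Random numerical state & Growth of $v$, a moment of $\widehat v$, and a Gr\"onwall
recursion for the moments of $\widehat X_n$ & Not needed\\[3pt]
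Affine observations & Bounds on the gain and on the proposal mean and covariance,
then the recursion again & Eq.~\ref{eq:regression} for the posterior
mixture\\[3pt]
Sum of $N$ samples & A quoted moment inequality & Symmetrization, in one
line\\[3pt]
Euler error & Coupling and Gr\"onwall & The same\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Ideas retained.}
From \citet{ni2026} we keep the use of velocity samples, the lower bound on the
weights, the moment of order $1+\delta$ with its threshold $\delta\kappa<1$, and
the coupling of the two flows. The symmetrization is the classical argument for
inequalities of the type of \citet{vonbahr1965}; see
\citet[Chapters~6 and~9]{ledoux1991}. That the exact flow has the right marginals
is the basic fact of flow matching \citep{liu2023,albergo2023}, and we include
its proof. Theorem~\ref{thm:sharp} uses two more standard devices. One is to
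remove a sample from the denominator of a ratio estimator. The other is to treat
bias and centered noise separately along a numerical scheme
\citep{dalalyan2019,lie2019}. The closest precedent we know for its conclusion is
the $1/N$ rate of \citet{wang2026}.

\section{Conclusion}
\label{sec:conclusion}

The sampling error of the FREESIA velocity can be bounded uniformly in the state.
This reduces the Wasserstein error bound to one Gaussian regression, one Gaussian
integral and two standard estimates, and it also leads to faster rates. As in the
original theorem, the results concern one assimilation cycle and the
full-evidence algorithm, and the constants may grow rapidly with the dimension.
We do not claim that the rates in Theorem~\ref{thm:sharp} are optimal.

\subsection*{AI use statement}
This note, including its proofs, was written by an AI system. It reports no
numerical experiments.

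\appendix
\section{Derivations and Proofs}
\label{app}

In the bounded regime, fix $0<\delta\le1$ with $\delta\kappa<1$ and put
$a=e^{-B_y^2/2}$. In the affine regime, put $\delta=a=1$. In both, write
\[
G=g/a,\qquad f=U-v_t(z).
\]

\subsection{State-uniform moment bound}
\label{app:moment}

\begin{lemma}
\label{lem:moment}
There is $\Lambda<\infty$ such that, for all $t\in[0,1)$ and $z\in\mathbb R^d$,
\[
G\ge1,\qquad \E_Q[Gf]=0,\qquad \E_Q\bigl[G^{1+\delta}(1+\|f\|^2)\bigr]\le\Lambda.
\]
\end{lemma}

\begin{proof}
The middle identity holds because $dP\propto G\,dQ$ and $\E_Pf=0$.

\emph{Regression.} For every $t\in[0,1]$, the pair $(U,Z_t)$ is an invertible
linear image of $(Z_0,Z_1)$. Given $J=j$, it is therefore a nondegenerate
Gaussian with mean $(\mu_j,t\mu_j)$. Its covariance is continuous in $t$ and does
not depend on $j$. So the matrices
\[
K_t=\Cov(U,Z_t\mid J)\Cov(Z_t\mid J)^{-1},\qquad V_t=\Cov(U\mid Z_t,J)\succ0
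\]
are deterministic and continuous on $[0,1]$, and hence bounded. Under $\Pi$,
Gaussian conditioning gives
\begin{equation}
U=K_tz+F,\qquad F=(I-tK_t)\mu_J+V_t^{1/2}\xi,\qquad \|F\|\le c\,(1+\|\xi\|),
\label{eq:regression}
\end{equation}
where $\xi\sim\mathcal N(0,I_d)$ and $c$ does not depend on $(t,z)$. The shift
$K_tz$ cancels from $f$, leaving $f=F-\E_PF$.

\emph{Bounded regime.} Since $Z_1=z+(1-t)U$, we have
$Z_1-\bar z_J=(1-t)V_t^{1/2}\xi$. Conditioning reduces a Gaussian covariance, so
$(1-t)^2V_t=\Cov(Z_1\mid Z_t,J)\preceq\Gamma$. Hence
$\|\Gamma^{-1/2}(Z_1-\bar z_J)\|\le\|\xi\|$, and Eq.~\ref{eq:bounded} gives
\begin{equation}
a\le\ell\le1,\qquad
\lambda_*(\xi):=e^{-(B_y+\sqrt\kappa\,\|\xi\|)^2/2}\le\lambda\le1.
\label{eq:envelope}
\end{equation}
It follows that $G\ge1$ and $\|\E_PF\|\le a^{-1}\E_\Pi\|F\|$. Thus
$1+\|f\|^2\le c'(1+\|\xi\|^2)$, with $c'$ independent of $(t,z)$, and
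\[
\E_Q\bigl[G^{1+\delta}(1+\|f\|^2)\bigr]
=\frac{\E_\Pi\bigl[\ell^{1+\delta}\lambda^{-\delta}(1+\|f\|^2)\bigr]}
{a^{1+\delta}\,\E_\Pi\,\lambda}
\le\frac{c'\,\E\bigl[\lambda_*(\xi)^{-\delta}(1+\|\xi\|^2)\bigr]}
{a^{1+\delta}\,\E\,\lambda_*(\xi)}=:\Lambda.
\]
The right side involves only the standard Gaussian $\xi$. It is finite because
$\delta\kappa<1$.

\emph{Affine regime.} Here $\lambda=\ell$, so $G=1$ and $Q=P$. Given $Y=y$, the
pair $(J,Z_1)$ is again a mixture as in Eq.~\ref{eq:mixture}, with shared
covariance $(\Gamma^{-1}+A^\top R^{-1}A)^{-1}$, and it is still independent of
$Z_0$. The bridge of this mixture is $P$. So Eq.~\ref{eq:regression}, applied to
this mixture, holds under $P$, and
$\E_Q\|f\|^2\le\E_P\|F\|^2\le c^2\,\E(1+\|\xi\|)^2$.
\end{proof}

\subsection{Propagation along the flow}
\label{app:flow}

Let $\eta_k=\widehat v_{t_k}(\widehat X_k)-v_{t_k}(\widehat X_k)$ be the sampling
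error at step $k$, and put
\[
\mathcal E=\max_{n\le T}\E\Bigl\|\Delta t\sum_{k<n}\eta_k\Bigr\|.
\]

\begin{lemma}
\label{lem:flow}
Under Eq.~\ref{eq:regularity},
$\;W_1(\widehat p^a_{N,T},p^a)\le e^L(\mathcal E+C_ET^{-1})+\esur$.
\end{lemma}

\begin{proof}
Summing the increments of the two flows gives
\[
\widehat X_n-X_{t_n}
=\Delta t\sum_{k<n}\bigl[v_{t_k}(\widehat X_k)-v_{t_k}(X_{t_k})\bigr]
+\Delta t\sum_{k<n}\eta_k-\sum_{k<n}\rho_k.
\]
So $e_n=\E\|\widehat X_n-X_{t_n}\|$ satisfies
$e_n\le L\Delta t\sum_{k<n}e_k+\mathcal E+C_ET^{-1}$. By induction,
$e_n\le(1+L\Delta t)^n(\mathcal E+C_ET^{-1})$. The triangle inequality for $W_1$
finishes the proof, provided that $X_1\sim\widetilde p^a$.

To check this standard fact, condition $(Z_0,Z_1)$ on $Y=y$, so that
$Z_1\sim\widetilde p^a$ and $v_t(Z_t)=\E[U\mid Z_t]$. Under $P$, the density of
$Z_1$ is proportional to $\mathcal N(z;tx,(1-t)^2\Sigma)\,\widetilde p^a(x)$.
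Since $\widetilde p^a$ has all moments, $v$ is $C^1$ on $[0,1)\times\mathbb R^d$.
Fix $\tau<1$ and $\varphi\in C_c^\infty(\mathbb R^d)$. Let $\psi(t,z)$ be the
value of $\varphi$ at time $\tau$ on the trajectory of $v$ through $(t,z)$. Then
$\psi$ is $C^1$, $\partial_t\psi+v\cdot\nabla\psi=0$, and
$\|\nabla\psi\|\le e^L\|\nabla\varphi\|_\infty$. Therefore
\[
\E\varphi(Z_\tau)-\E\varphi(X_\tau)=\E[\psi(\tau,Z_\tau)-\psi(0,Z_0)]
=\int_0^\tau\E\bigl[\nabla\psi(t,Z_t)\cdot(U-v_t(Z_t))\bigr]\,dt=0.
\]
Letting $\tau\uparrow1$ gives $X_1\sim\widetilde p^a$.
\end{proof}

\subsection{Proof of Theorem 1}
\label{app:main}

Fix $(t,z)$, and put $p=1+\delta$ and $D_s=G_sf_s$. By Eq.~\ref{eq:estimator},
\begin{equation}
\eta:=\widehat v_t(z)-v_t(z)=\frac1S\sum_{s=1}^ND_s,\qquad
S:=\sum_{s=1}^NG_s\ge N.
\label{eq:error}
\end{equation}
By Lemma~\ref{lem:moment}, the independent vectors $D_s$ are centered and satisfy
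$\E\|D_s\|^p\le\Lambda$. Take independent copies $D'_s$ and independent uniform
signs $\epsilon_s$. Jensen's inequality and symmetry give
$\E\|\sum D_s\|\le\E\|\sum(D_s-D'_s)\|=\E\|\sum\epsilon_s(D_s-D'_s)\|$. Hence
\[
N\,\E\|\eta\|
\le2\,\E\Bigl\|\sum_s\epsilon_sD_s\Bigr\|
\le2\,\E\Bigl(\sum_s\|D_s\|^2\Bigr)^{1/2}
\le2\,\E\Bigl(\sum_s\|D_s\|^p\Bigr)^{1/p}
\le2(N\Lambda)^{1/p}.
\]
The last three steps use Cauchy--Schwarz in the signs, $p\le2$, and Jensen's
inequality. The bound does not depend on $(t,z)$, so conditioning on
$\widehat X_k$ shows that it holds for every $\eta_k$. Thus
$\mathcal E\le2\Lambda^{1/p}N^{-\delta/(1+\delta)}$. Lemma~\ref{lem:flow} now
gives the theorem in both regimes, with $C_\delta=2e^L\Lambda^{1/(1+\delta)}$ and
$C_2=e^LC_E$. \qed

\subsection{Proof of Theorem 2}
\label{app:sharp}

Suppose that the error in Eq.~\ref{eq:error} satisfies $\|\E\eta\|\le\beta$ and
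$\E\|\eta\|^2\le\sigma^2$ for all $(t,z)$. Each step uses new draws. So $\eta_k$
is the sum of its conditional mean given the past, which has norm at most
$\beta$, and a martingale difference with second moment at most $\sigma^2$.
Martingale differences are orthogonal, and hence
\begin{equation}
\mathcal E\le\beta+\sigma T^{-1/2}\le\beta+\tfrac12\sigma^2+\tfrac12T^{-1}.
\label{eq:martingale}
\end{equation}

\paragraph{Affine regime.}
Here $\eta$ is an average of independent centered vectors, so we can take
$\beta=0$ and $\sigma^2=\Lambda/N$. The first inequality in
Eq.~\ref{eq:martingale} and Lemma~\ref{lem:flow} give the claim with
$C'_1=e^L\Lambda^{1/2}$.

\paragraph{Bounded regime.}
Put $S'=S-G_1+1$ and $w=G_1/S$. Then $S'$ does not depend on the first draw,
$N\le S'\le S$, and $1-S'/S\le w$. Since $w\le\min(1,G_1/N)$, we have
$w\le(G_1/N)^\delta$ and $w^2\le(G_1/N)^{1+\delta}$. For $r\in\{1,2\}$,
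\[
0\le(S')^{-r}-S^{-r}=(S')^{-r}\bigl(1-(S'/S)^r\bigr)
\le rN^{-r}w\le rN^{-r-\delta}G_1^\delta.
\]
Let $\E_1$ integrate over the first draw only. Because $\E_1[D_1(S')^{-r}]=0$,
Lemma~\ref{lem:moment} gives
\[
\bigl\|\E_1[D_1S^{-r}]\bigr\|
\le rN^{-r-\delta}\,\E_Q\bigl[G^{1+\delta}\|f\|\bigr]\le r\Lambda N^{-r-\delta}.
\]
By exchangeability, the case $r=1$ yields
$\|\E\eta\|=N\|\E[D_1S^{-1}]\|\le\Lambda N^{-\delta}$. The case $r=2$, together
with $\E\|D_2\|\le\Lambda$, yields
\[
\E\|\eta\|^2
=N\,\E\bigl[w^2\|f_1\|^2\bigr]+N(N-1)\,\E\bigl[D_2\cdot\E_1[D_1S^{-2}]\bigr]
\le(\Lambda+2\Lambda^2)N^{-\delta},
\]
where the cross term is absent if $N=1$. Since $\Lambda\ge1$,
Eq.~\ref{eq:martingale} gives
$\mathcal E\le\tfrac52\Lambda^2N^{-\delta}+\tfrac12T^{-1}$.
Lemma~\ref{lem:flow} completes the proof, with $C'_\delta=\tfrac52e^L\Lambda^2$
and $C'_2=e^L(C_E+\tfrac12)$. \qed

\end{document}
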